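# Subquadratic Computation of Subpath Kernels for Unrooted Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The subpath kernel compares two rooted trees through their vertical paths, and Kimura and Kashima (2012) computed it in linear time. Many trees have no natural root. The root can be removed by counting all simple paths, or by averaging the kernel over all rootings, but there are then quadratically many paths to consider. We give a deterministic algorithm that computes either kernel exactly in $O(n^{1.644})$ time. For paths of a prescribed length the bound improves to $n^{2-1/\omega+o(1)}=O(n^{1.579})$, where $\omega$ is the matrix multiplication exponent. The latter bound also holds for finding a longest common path of two unrooted trees. With schoolbook matrix multiplication both exponents become $5/3$, which is optimal for both kernels under the combinatorial 5-clique hypothesis.

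## 1. Introduction

### 1.1. Kernels for structured data

A convolution kernel (Haussler, 1999) measures the similarity of two objects by counting their common parts. It is useful when this count can be obtained without listing the parts. The subpath kernel (Kimura et al., 2011) is a good example. A rooted tree with $n$ nodes can have $\Theta(n^2)$ vertical paths, yet a suffix array for trees gives the kernel in $O(n)$ time (Kimura & Kashima, 2012).

### 1.2. Tree kernels without a root

That algorithm depends on the root, which makes every subpath a prefix of one of only $n$ strings. Acyclic molecules and unrooted phylogenies have no distinguished node, and an arbitrary choice makes the kernel arbitrary too. We therefore ask: *what does it cost to compute the subpath kernel without a root?*

Listing and sorting all paths takes nearly quadratic time. Earlier path kernels list the paths, bound their length, or compare them pairwise (Section 8). We know of no published algorithm with an exponent below 2.

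### 1.3. Proposed methods

We cut every path at a centroid, so that a tree becomes a small collection of products of two tries. Two equal paths are usually cut at different places. The main task is thus to handle the many ways in which a string $r$ splits as $yz$.

We show that the splits fall into three classes. The first is cheap to enumerate. In the second, each $y$ occurs with few strings $z$, which suits matrix multiplication. In the third, all splits of $r$ lie in a single periodic stretch, which suits convolution.

### 1.4. Contributions

1. We compute the unrooted kernel in $n^{c+o(1)}$ time (Section 4), where
$$c=2-\frac{2}{6\omega-3-\omega^2}.$$
2. We compute its fixed-length version, and a longest common path, in $n^{2-1/\omega+o(1)}$ time (Section 5).
3. We make predictions for a whole batch of trees within the first bound (Section 6).
4. We prove a conditional lower bound with exponent $5/3$ for combinatorial algorithms, even for degree three and seven labels (Section 7).

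The numerical exponents in the abstract use $\omega=2.372$ (Vassilevska Williams et al., 2024). The bound $9/4$ announced by OpenAI (2026) would lower them to $1.633$ and $1.556$.

## 2. Subpath Kernel for Unrooted Trees

Let $T$ be an unrooted tree with labeled nodes, and let $\mathrm{str}(v,v')$ be the string of labels on the path from $v$ to $v'$. Give this path a weight $\mathrm{wt}(v,v')$ that depends only on its first directed edge, with $\mathrm{wt}(v,v)=1$. Let $\phi_T(s)$ be the total weight of the paths labeled $s$. For $0<\lambda\le1$ and a length $\ell$, define
$$K(T_1,T_2)=\sum_s\lambda^{|s|}\phi_{T_1}(s)\phi_{T_2}(s),\qquad K_\ell(T_1,T_2)=\sum_{|s|=\ell}\phi_{T_1}(s)\phi_{T_2}(s).$$

Two weightings are of interest.

* With all weights 1, $K$ is the *all-paths kernel*.
* Let $\mathrm{wt}(v,v')$ be the fraction of nodes on the side of $v$ when the first edge is deleted. This is the probability that the path runs downward from a uniformly random root. So $K$ is the *average of the subpath kernel over all pairs of roots*.

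Put $n=|T_1|+|T_2|$. Arithmetic operations and label comparisons have unit cost, and $\tilde O$ hides factors $n^{o(1)}$. We write $s[i:j]$ for letters $i+1,\dots,j$ of $s$, omit an index that marks an end of $s$, and write $\varepsilon$ for the empty string. A word is *primitive* if it is not a proper power. We use three standard tools.

**Comparing strings.** Every finite string below is a concatenation of $O(1)$ path labels. Root each tree arbitrarily, and name its upward and downward paths of length $2^e$ by doubling (Karp et al., 1972). Longest common prefixes and suffixes, and hence comparisons and dictionary searches, then take polylogarithmic time.

**Periods.** If a string of length at least $p+q$ has periods $p$ and $q$, it has period $\gcd(p,q)$ (Fine & Wilf, 1965).

**Matrix products.** Fix $\omega\in[2,3]$ such that a bilinear algorithm multiplies $\sigma\times\sigma$ matrices in $O(\sigma^\omega)$ operations. Consider an $n_1\times n_2$ by $n_2\times n_3$ product whose entries are polynomials of degree $O(P)$. By square blocking and the FFT, it costs
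$$\tilde O\big(P\,(n_1n_2+n_2n_3+n_1n_3)\min(n_1,n_2,n_3)^{\omega-2}\big).\tag{1}$$

## 3. Data Structure for Unrooted Trees

### 3.1. Products of tries

A *product* $a$ consists of a suffix-closed set of strings $L_a$ and a prefix-closed set $R_a$. The strings have weights $L_a(x)$ and $R_a(r)$, which we take to be zero outside the sets. The *size* of $a$ is $|L_a|+|R_a|$. Define
$$\langle a,b\rangle=\sum_{xr=sz}L_a(x)R_a(r)L_b(s)R_b(z).$$

**Lemma 1.** *In $\tilde O(n)$ time we can build families $\mathcal A,\mathcal B$ of products, of total size $N=O(n\log n)$, such that strings of length at least 3 contribute exactly $\sum_{a\in\mathcal A,b\in\mathcal B}\langle a,b\rangle$ to $K$.*

**Proof.** A tree with at least two edges is the union of two edge-disjoint subtrees $S,S'$ that share one node $o$, each having at most two thirds of the edges. To obtain them, group the branches at a centroid.

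Form a product as follows. For each $v\in S-o$, add $\mathrm{wt}(v,o)$ to the weight of $\mathrm{str}(v,o)$ in $L$. For each $v'\in S'-o$, add 1 to the weight of $\mathrm{str}(o,v')[1:]$ in $R$. Close the sets by adding $O(1)$ strings of weight zero. Form a second product with $S$ and $S'$ exchanged, and recurse on both subtrees.

The depth is $O(\log n)$, and each directed path with at least three nodes is represented exactly once. Let $\mathcal A$ come from $T_1$ and $\mathcal B$ from $T_2$. In $\mathcal A$, multiply the weight of each string $s$ by $\lambda^{|s|}$. ∎

The $O(n)$ paths with at most two nodes are handled by sorting, and we ignore them from now on.

If $xr=sz$ and $|x|\le|s|$, then $s=xy$ and $r=yz$ for some $y$. Put
$$E(a,b,y)=\sum_xL_a(x)L_b(xy),\qquad F(a,b,y)=\sum_zR_a(yz)R_b(z).$$
Treating $|x|>|s|$ symmetrically gives
$$\langle a,b\rangle=\sum_yE(a,b,y)F(a,b,y)+\sum_{y\ne\varepsilon}E(b,a,y)F(b,a,y).\tag{2}$$
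Only strings $y\in R_a\cap L_b$ matter in the first sum, and we call such a triple $(a,b,y)$ a *request*. Reversing all strings and exchanging $L$ with $R$ turns $E(a,b,y)$ into a value of $F$, with the two products in the opposite order. It therefore suffices to evaluate $F$ on requests.

### 3.2. Three classes of splits

Let $\mathcal A,\mathcal B$ be any families of total size at most $N$. Fix $1\le m\le N^{1/\omega}$ and put $d=N/m$. Our time budget is $\tilde O(Nd)$. Note that $Nm^{\omega-1}\le Nd$.

Let $\mathcal R=\bigcup_{a\in\mathcal A}R_a$ and $\mathcal Z=\bigcup_{b\in\mathcal B}R_b$, and define
$$\rho(r)=\#\{a:r\in R_a\},\quad\alpha(y)=\#\{b:y\in L_b\},\quad\beta(z)=\#\{b:z\in R_b\}.$$
Each of these functions sums to at most $N$.

A *split* of $r\in\mathcal R$ is a position $i$ with $r[i:]\in\mathcal Z$. Writing $y=r[:i]$ and $z=r[i:]$, the split contributes $R_a(r)R_b(z)$ to $F(a,b,y)$. The *anchor* $\pi(r)$ is the least position with
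$$\sum_{i\le\pi(r)}\beta(r[i:])>d.$$
If there is no such position, set $\pi(r)=\infty$.

A *run* of $r$ is a factor $r[i_0:i_1]$ with smallest period $p$ and length at least $6p$ that cannot be extended with this period. Its *core* is the interval of positions $[i_0+3p,\,i_1-3p]$. Thus $i$ lies in a core exactly when, for some primitive $u$, the string $r[:i]$ ends with $u^3$ and $r[i:]$ begins with $u^3$.

Among the cores containing $\pi(r)$, choose one that reaches furthest to the right, and call it the *main core*. If no core contains $\pi(r)$, the main core is empty. A split $i$ is

* *periodic* if it lies in the main core;
* *early* if it is not periodic and $i<\pi(r)$;
* *late* otherwise.

The following lemma is the main structural fact.

**Lemma 2.** *For each $y$, there are only $O(m\log N)$ strings $z$ such that $|y|$ is a late split of $yz$.*

**Proof.** Put $i=|y|$, and let $r=yz$ be such a string. For each split $i'\le\pi(r)$, say that $r$ *charges* $z'=r[i':]$. The $\beta$-values of the strings charged by $r$ sum to more than $d$. Since $\sum\beta\le N=md$, it suffices to show that each $z'$ is charged by $O(\log N)$ strings $r$.

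Fix $z'$, and call a word an *overlap* if it is a suffix of $y$ and a prefix of $z'$. If $r$ charges $z'$, then $\delta=r[i':i]$ is an overlap, and $\delta$ determines $r$.

Consider the overlaps with length in $[2^e,2^{e+1})$. Let $\delta^*$ be the longest, and let $p$ be its smallest period. Any other overlap $\delta$ in this range is a prefix and a suffix of $\delta^*$. So $q=|\delta^*|-|\delta|$ is a period of $\delta^*$, and $q<|\delta|$. By Fine and Wilf, $p$ divides $q$.

Suppose that $q\ge3p$ and that the string $r$ determined by $\delta$ charges $z'$. In $r$, one copy of $\delta^*$ ends at $i$ and another begins at $i'$. They share $|\delta|>p$ letters, so $r[i'-q:i+q]$ has smallest period $p$. Hence one core contains both $i'$ and $i$, and with them $\pi(r)$. The main core contains $\pi(r)$ and reaches at least as far to the right, so it contains $i$. This contradicts lateness.

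Therefore $q\in\{0,p,2p\}$. At most three strings $r$ arise from each of the $O(\log N)$ ranges, and at most one from $\delta=\varepsilon$. ∎

### 3.3. Constructing the classes

**Lemma 3.** *A string of length at most $N$ has $O(\log N)$ suffixes, and $O(\log N)$ prefixes, of the form $u^3$ with $u$ primitive. They can be found for all members of a prefix-closed or suffix-closed set in time nearly linear in its size.*

**Proof.** By symmetry, take a prefix-closed set and view it as a trie. For each $e$, link every string to its nearest proper ancestor that ends with the same $2^e$ letters. Sorting and one depth-first search suffice for this.

Suppose that $y$ ends with $u^3$ and $|u|\le2^e<2|u|$. The ancestor at distance $|u|$ ends with the same $2^e$ letters. If $u$ is primitive, no nearer ancestor does, since $u$ would then occur strictly inside $uu$. If $u$ is not primitive, a nearer ancestor does. So each $e$ yields at most one primitive $u$, which is found by testing the link.

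Cube prefixes are ancestors that are themselves cubes, and are passed down the trie. Their number is bounded by the same argument applied to the reversed string. ∎

**Lemma 4.** *All main cores, early splits and late splits can be listed in $\tilde O(Nd)$ time.*

**Proof.** Sort $\mathcal Z$ by reversed strings. This order is a preorder of the tree in which the parent of a string is its longest proper suffix in $\mathcal Z$, so one scan builds that tree.

Given $r$, find the last $z^*\in\mathcal Z$ that does not come after $r$ in this order. The suffixes of $r$ in $\mathcal Z$ are the ancestors of $z^*$, itself included, that are no longer than the longest common suffix of $z^*$ and $r$. Jump pointers storing sums of $\beta$ now give $\pi(r)$. They also let us list the splits in any interval in polylogarithmic time per split.

To find the main core, test each primitive cube ending at $\pi(r)$, and extend it in both directions by common prefix and suffix queries. Each $r$ has at most $d$ early splits. By Lemma 2 there are $\tilde O(Nm)$ late splits in total, since every $y$ belongs to $\mathcal R$. ∎

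We describe periodic splits by keys. If $y$ ends with $u^3$ for a primitive $u$, the infinite word $\eta=yuuu\cdots$ is a *left key* of $y$. Store it as the unique pair $(h,w)$ with $\eta=hwww\cdots$, where $h$ is shortest and $w$ is primitive. The *index* of $y$ is $i=|y|-|h|$, and $(\eta,i)$ determines $y$. Symmetrically, if $z$ begins with $u^3$, it has a *right key* $\gamma=\cdots uuuz$ and an index $j$.

All positions in the main core of $r$ give the same two keys $\eta,\gamma$ for the period of its run. Let $k$ be the length of the run. If $y$ has key $\eta$ with index $i$, and $z$ has key $\gamma$ with index $j$, then $yz=r$ exactly when $i+j=k$. In that case the split is periodic.

We create three kinds of entries:

* an *r-entry* $(a,\eta,\gamma,k)$ of weight $R_a(r)$, for each $r\in R_a$ with a nonempty main core;
* a *y-entry* $(b,\eta,i)$, for each $y\in L_b$ and each of its left keys;
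* a *z-entry* $(b,\gamma,j)$ of weight $R_b(z)$, for each $z\in R_b$ and each of its right keys.

There are at most $N$ r-entries, and $\tilde O(N)$ entries in all. Denote their weights by $R(\cdot)$ and $Z(\cdot)$, with value zero for absent entries. The periodic splits contribute to $F(a,b,y)$ the sum, over the keys and indices $(\eta,i)$ of $y$, of
$$\sum_{\gamma,j}Z(b,\gamma,j)\,R(a,\eta,\gamma,i+j).\tag{3}$$
Call $\gamma$ *rare* if it has at most $d$ z-entries, and *frequent* otherwise. There are $\tilde O(m)$ frequent keys.

## 4. Subquadratic Algorithm for Computing the Kernel

Put $\Delta=6\omega-3-\omega^2$, and choose
$$m=N^{2/\Delta},\qquad G_0=N^{(3-\omega)/\Delta}.$$
Comparing exponents gives
$$m^\omega G_0^{\,\omega-1}=N,\qquad m^3G_0^{\,\omega-3}=N.\tag{4}$$
In particular $m^\omega\le N$. A product is *small* if its size is at most $d$, and *large* otherwise. At most $m$ products are large.

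**Algorithm 1.** Computing $K(T_1,T_2)$

1. Build the products of Lemma 1.
2. Expand every small product into its weighted concatenations. Sort and merge the lists for the two trees to obtain the sum of $\langle a,b\rangle$ over pairs of small products.
3. For all other pairs, compute $E$ and $F$ on every request, in both orders, and apply (2).

Step 2 handles at most $Nd$ strings. Step 3 consists of a constant number of evaluations of $F$, each on two families of one of the following forms:

* **(A)** $|\mathcal B|\le m$;
* **(B)** $|\mathcal A|\le m$, and every $b\in\mathcal B$ is small.

In either case there are at most $Nm$ requests, and they can be listed in $\tilde O(Nm)$ time. We classify the splits for these two families and sum the contributions class by class. Contributions to triples that are not requests are discarded.

### 4.1. Early splits, late splits and rare keys

For each early split $r=yz$, go through all $a$ with $r\in R_a$ and all $b$ with $z\in R_b$. By the definition of the anchor, this takes at most $\sum_r\rho(r)\,d\le Nd$ steps.

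For the late splits, fix $y$. Multiply the matrix $(R_a(yz))_{a,z}$ by the matrix $(R_b(z))_{z,b}$. Here $a$ ranges over the $\rho(y)$ products with $y\in R_a$, $b$ over the $\alpha(y)$ products with $y\in L_b$, and $z$ over the $\tilde O(m)$ strings of Lemma 2. Over all $y$, the input matrices have $\tilde O(Nm)$ entries, and each output entry is a request. By (1), the total cost is $\tilde O(Nm^{\omega-1})$.

For rare keys, pair each r-entry with each z-entry having the same $\gamma$, and look up the y-entry with $i=k-j$. There are at most $Nd$ such pairs.

### 4.2. Frequent keys

We divide the rest of (3) into polylogarithmically many subproblems, indexed by powers of two $W_1,W_2,G,t$. Put $W=\max(W_1,W_2)$. A subproblem keeps only

* entries with $i\in[W_1,2W_1)$, $j\in[W_2,2W_2)$ and $k\in[W,4W)$;
* frequent keys $\gamma$ whose original number of z-entries lies in $(N/2G,\,N/G]$;
* pairs $(b,\eta)$ for which the number of y-entries with $i\in[W_1,2W_1)$ lies in $[t,2t)$.

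Each term belongs to exactly one subproblem. We have $G<m$ and $t\le W$. There are $\tilde O(G)$ kept keys $\gamma$ and $\tilde O(N/t)$ kept pairs $(b,\eta)$.

Closure under prefixes and suffixes gives two further bounds. First, a product $b$ with both a kept y-entry and a kept z-entry has size at least $W$. We drop all other $b$, so that the number $B$ of remaining products is at most $N/W$.

Second, only $\tilde O(N/W)$ pairs $(a,\eta)$ have a kept r-entry. Indeed, if such an entry has period $p$ and run length $k\ge6p$, then $R_a$ contains the strings with key $\eta$ and indices $3p,\dots,k$. These are at least $W/2$ strings, and each string has $O(\log N)$ keys.

Define the Laurent polynomials
$$Z_{b,\gamma}(X)=\sum_jZ(b,\gamma,j)X^{-j},\qquad R_{\gamma,(a,\eta)}(X)=\sum_kR(a,\eta,\gamma,k)X^k.$$
The sum (3) is the coefficient of $X^i$ in $\sum_\gamma Z_{b,\gamma}R_{\gamma,(a,\eta)}$. We use one of three methods.

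**Method 1: full convolution.** Multiply the two polynomial matrices. Their dimensions are $B$, $\tilde O(G)$ and $\tilde O(N/W)$, and the degree is $O(W)$. By (1), the cost is
$$\tilde O\big(N(G+B)\,G^{\omega-2}\big).$$
In case (A) we have $B\le m$, so this is $\tilde O(Nm^{\omega-1})$, and case (A) is finished.

In case (B), use this method when $W\ge mG^{\omega-2}$. Then $NBG^{\omega-2}\le N^2/m$, so the cost is $\tilde O(Nd)$.

**Method 2: no convolution.** Use this method in case (B) when $W<mG^{\omega-2}$ and $G<G_0$. For each $(\eta,i)$, evaluate (3) as an ordinary matrix product. The rows are the products $b$ with this y-entry. The columns are the products $a$ for which $R_a$ contains the corresponding string $y$. The inner index $(\gamma,j)$ takes $\tilde O(GW)$ values.

There are $\tilde O(N)$ rows and columns in total, and each matrix product has at most $m$ columns. By (1), the cost is $\tilde O(N(GW+m)m^{\omega-2})$. This is $\tilde O(Nd)$, because (4) gives
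$$GWm^{\omega-2}\le G_0^{\,\omega-1}m^{\omega-1}=d.$$

**Method 3: cyclic convolution.** In the remaining subproblems we are in case (B) and $G\ge G_0$. We work modulo $X^P-1$ and then remove the errors, following an idea of Kasliwal et al. (2024). The modulus is chosen as in Fischer et al. (2024).

A *triple* consists of kept entries $(a,\eta,\gamma,k)$, $(b,\gamma,j)$ and $(b,\eta,i)$ that agree on their shared coordinates. Choosing the entries in this order shows that there are at most $N\cdot(N/G)\cdot2t$ triples. A triple is *false for $P$* if $i+j-k$ is a nonzero multiple of $P$.

Every $b$ is small, so only $\tilde O(Nd)$ pairs of a y-entry and a z-entry share the same $b$. Index the r-entries by $(\eta,\gamma,k\bmod P)$, and within each class by $k$. We can then count the false triples in $\tilde O(Nd)$ time, and list them in additional time nearly linear in their number.

Let $Q=2^{\lceil\sqrt{\log N}\rceil}$. Start with $P=1$. While $P<tm/G$, multiply $P$ by the prime in $[Q,2Q]$ that leaves the fewest false triples. For a false triple, $(i+j-k)/P$ is a nonzero integer of absolute value at most $4N$. Hence only $O(\log N)$ of the $\Omega(Q/\log Q)$ primes keep it false, and each round divides the number of false triples by $\Omega(Q/\log^2N)$.

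There are $O(\sqrt{\log N})$ rounds, so the search takes $\tilde O(Nd)$ time. It ends with $tm/G\le P\le\tilde O(tm/G)$, and the number of false triples is
$$\tilde O\Big(\frac{N^2t}{GP}\Big)=\tilde O(Nd).$$

Now, for each $\eta$, multiply $(Z_{b,\gamma})$ by $(R_{\gamma,(a,\eta)})$ modulo $X^P-1$. Use as rows the $b$ for which $(b,\eta)$ is kept, and as columns the $a$ that have a kept r-entry with key $\eta$. For each y-entry and each column, read the coefficient of $X^{i\bmod P}$. Subtracting the weights of the false triples leaves exactly (3).

Each matrix product has at most $m$ columns. Summed over $\eta$, the number of matrix entries is
$$\tilde O(NG/t+NG/W+Nm/t)=\tilde O(Nm/t).$$
By (1) and (4), the cost is
$$\tilde O\Big(\frac{tm}{G}\cdot\frac{Nm}{t}\cdot G^{\omega-2}\Big)=\tilde O(Nm^2G^{\omega-3})\le\tilde O(Nm^2G_0^{\,\omega-3})=\tilde O(Nd).$$

**Theorem 1.** *Algorithm 1 computes $K(T_1,T_2)$ deterministically in $n^{c+o(1)}$ time, where $c=2-2/(6\omega-3-\omega^2)$.*

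**Proof.** Lemma 1 and (2) reduce $K$ to Step 2 and to values of $F$ on requests. Every split is early, late or periodic, and Sections 4.1 and 4.2 add each contribution exactly once. Each stage takes $\tilde O(Nd)=\tilde O(N^{2-2/\Delta})$ time, and $N=O(n\log n)$. ∎

## 5. Faster Algorithm for Paths of a Given Length

When the total length is prescribed, the convolution in (3) disappears.

**Theorem 2.** *For any given $\ell$, the kernel $K_\ell(T_1,T_2)$ can be computed deterministically in $n^{2-1/\omega+o(1)}$ time.*

**Proof.** Take $\lambda=1$ in Lemma 1, and put $m=N^{1/\omega}$ and $d=N/m$. A *piece* $a'$ of a product $a$ consists of the strings of $L_a$ of some length $\xi(a')$ and the strings of $R_a$ of length $\ell-\xi(a')$. Each string of a product lies in at most one of its pieces, so the pieces have total size at most $N$. For $\ell\ge3$, $K_\ell$ is the sum of $\langle a',b'\rangle$ over pairs of pieces.

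Pairs of pieces of size at most $d$ are treated as in Step 2. Identity (2) also holds for pieces. It remains to compute $F$ for two families of pieces $\mathcal A',\mathcal B'$, one of which has at most $m$ members.

A request is now a triple $(a',b',y)$ in which $|y|=\xi(b')-\xi(a')$, and $y$ is both a prefix of a string in $R_{a'}$ and a suffix of a string in $L_{b'}$. The pair $(a',b')$ and either of these strings determine $y$. So there are at most $Nm$ requests, and they can be listed in $\tilde O(Nm)$ time.

Classify splits and keys using the original families of products, as in Section 3. Early splits and rare keys are treated exactly as in Section 4.1.

*Late splits.* Use one matrix product for each pair $(y,|z|)$. Its rows and columns are the pieces that have a request for $y$ and whose right strings have lengths $|y|+|z|$ and $|z|$, respectively. There are at most $\rho(y)$ rows and $\alpha(y)$ columns, and every output entry is a request. For fixed $y$, the inner dimensions sum to $\tilde O(m)$ by Lemma 2. Thus all these matrices have $\tilde O(Nm)$ entries in total, and the cost is $\tilde O(Nm^{\omega-1})$.

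*Frequent keys.* Within a piece, the keys of an entry determine its index $j$ or its run length $k$. For a request, $i+j=k$ then holds automatically. So (3) is an inner product of two vectors indexed by the $\tilde O(m)$ frequent keys. One vector belongs to $b'$. The other belongs to a *column* $(a',\eta)$, and at most $N$ columns have an r-entry. If $|\mathcal B'|\le m$, one matrix product gives all these inner products in $\tilde O(Nm^{\omega-1})$ time.

Suppose instead that $|\mathcal A'|\le m$. Make a *row* $(b',\theta)$ for every left key $\theta$ of every string in $L_{b'}$, and give it the vector of $b'$. There are $\tilde O(N)$ rows. For each $a'$, this row *selects* the column $(a',\theta[\xi(a'):])$, if that column exists.

Every required inner product belongs to a selected pair. To see this, let $y=s[\xi(a'):]$ with $s\in L_{b'}$. If $y$ ends with a primitive cube $u^3$, then so does $s$, and the key $yuu\cdots$ is the tail of the key $suu\cdots$ from position $\xi(a')$.

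For each row, list its tails $\theta[\xi(a'):]$ in decreasing order of $\xi(a')$. The stored form $(h,w)$ of a tail is obtained by shortening $h$ or rotating $w$. Sort the rows lexicographically by these lists, in $\tilde O(Nm)$ time. Two rows with the same tail at one position have the same tails at all later positions. Hence the rows that select any given column form an interval.

Build a balanced binary tree on the rows, and partition each interval among $O(\log N)$ of its nodes. At each node, multiply the rows below it by the columns assigned to it. These products have $\tilde O(N)$ rows and columns in total. Their outputs are exactly the $\tilde O(Nm)$ selected pairs. By (1), the cost is $\tilde O(Nm^{\omega-1})=\tilde O(Nd)$. ∎

**Corollary.** *A longest string that labels a path in each of two unrooted trees can be found in $n^{2-1/\omega+o(1)}$ time.*

**Proof.** With unit weights, $K_\ell>0$ exactly when there is a common path label of length at least $\ell$. Binary search gives the maximum $\ell$. All terms are nonnegative, so the computation exhibits either a common string directly or a request with $EF>0$. In the latter case, one scan of the two pieces recovers $x$ and $z$. ∎

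## 6. Fast Prediction

Given support trees $T_i$ with coefficients $\kappa_i$, the prediction for a tree $T$ is $f(T)=\sum_i\kappa_iK(T_i,T)$.

**Theorem 3.** *If the support trees and a batch of test trees have $n$ nodes in total, then all predictions can be computed in $n^{c+o(1)}$ time. In particular, a vector can be multiplied by the Gram matrix within this time.*

**Proof.** Put the products of all support trees into $\mathcal A$, multiplying the weights in $L_a$ by the appropriate $\kappa_i$. Put the products of all test trees into $\mathcal B$. Sections 3 and 4 never use the fact that a family comes from a single tree. Every term added in Steps 2 and 3 belongs to a known $b$, and we credit it to the test tree of $b$. Paths with at most two nodes are looked up in a dictionary. ∎

## 7. Lower Bound

For $\omega=3$, Theorems 1 and 2 both give $n^{5/3+o(1)}$ time, using only schoolbook matrix multiplication and the FFT. The combinatorial 5-clique hypothesis (see Abboud et al., 2018) states that no combinatorial algorithm detects a 5-clique in a $\nu$-vertex graph in $O(\nu^{5-\epsilon})$ time, for any $\epsilon>0$. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication.

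**Theorem 4.** *Suppose that $K$ for some fixed $\lambda$, or $K_\ell$ with $\ell$ part of the input, can be computed in $O(n^e)$ time with $e\ge1$. It suffices that this holds for one of the two weightings of Section 2, on trees of maximum degree three with seven labels. Then 5-cliques can be detected in $\tilde O(\nu^{3e})$ time, by a combinatorial reduction.*

**Proof.** Write the vertices as binary words of equal length $O(\log\nu)$. For sets of words $U,V$, form a *gadget* from a path of three nodes labeled $\#$. Hang the trie of the reversed words of $U$ from the first node, and the trie of $V$ from the third. Below, $\diamond$ abbreviates $\#\#\#$.

For each vertex $v_1$, the tree $T_1$ has a gadget with
$$U=\{\triangleleft\,v_2\diamond v_3:\ v_1v_2v_3\text{ is a triangle}\},\qquad V=\{v_4v_5\,\triangleright:\ v_1v_4v_5\text{ is a triangle}\}.$$
For each ordered edge $(v_4,v_5)$, the tree $T_2$ has a gadget with
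$$U=\{\triangleleft\,v_2:\ v_2v_4v_5\text{ is a triangle}\},\qquad V=\{v_3\diamond v_4v_5\,\triangleright:\ v_3v_4v_5\text{ is a triangle}\}.$$
In $T_i$, attach the middle nodes of the gadgets to distinct nodes of a path labeled $\$_i$. Both trees have maximum degree three and $O(\nu^3\log\nu)$ nodes.

A common path label contains neither $\$_1$ nor $\$_2$, so it stays inside one gadget of each tree. If it contains both $\triangleleft$ and $\triangleright$, then up to reversal it is
$$\triangleleft\,v_2\diamond v_3\diamond v_4v_5\,\triangleright.$$
This word occurs in both trees exactly when, for some $v_1$, all four displayed triangles exist. Those triangles cover all ten pairs, so this happens exactly when $v_1,\dots,v_5$ form a clique.

Evaluate the kernel four times, replacing in $T_1$ neither, one, the other, or both of $\triangleleft,\triangleright$ by $\$_1$. For $K_\ell$, let $\ell$ be the length of the word above. Relabeling does not change the path weights. By inclusion–exclusion, we obtain the total contribution of the labels that contain both symbols. All weights are positive, so this total is positive exactly when a 5-clique exists. ∎

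Under the hypothesis, $5/3$ is therefore the exact combinatorial exponent of both kernels.

The same gadgets encode any instance of the *3-pyramid* join query. One replaces the four triangle conditions by arbitrary relations and treats $(v_4,v_5)$ as one variable. Abo Khamis et al. (2024) obtain the exponent $2-1/\omega$ for that query. Theorem 2 thus matches their bound for a special case in which paths have only a constant number of fields.

## 8. Related Work

The subpath kernel is due to Kimura et al. (2011). Linear-time algorithms for rooted trees were given by Kimura and Kashima (2012) and by Shin and Ishikawa (2018). Borgwardt and Kriegel (2005) introduced the all-paths kernel for graphs. Heinonen et al. (2012) enumerate paths with a compressed index, and Giscard and Wilson (2017) count paths of moderate length. Feragen et al. (2013) compare all pairs of paths in geometric trees.

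The closest work on strings in unrooted trees is that of Gawrychowski et al. (2020), who report all distinct palindromes in $O(n^{3/2}\log n)$ time. Our Lemma 1 is a weighted form of their decomposition into double trees. They also separate periodic cases, group nodes by the part of the label outside a periodic spine, and apply the FFT. Our keys follow that idea. The weighted anchor and Lemma 2, which make matrix multiplication applicable, are new to our knowledge.

The division into rare and frequent symbols goes back to Abrahamson (1987). Method 3 adapts the algorithm of Kasliwal et al. (2024) for 3SUM in preprocessed universes to polynomial matrices. The combination of degree thresholds with matrix products is standard for join queries (Abo Khamis et al., 2024). The reduction in Theorem 4 is a clique embedding in the sense of Fan et al. (2023).

## 9. Conclusion

Removing the root raises the combinatorial exponent of the subpath kernel from 1 to exactly $5/3$, assuming the combinatorial 5-clique hypothesis. Fast matrix multiplication lowers the exponent to $1.644$, and to $1.579$ for a prescribed length or a longest common path. We have not shown that these last two exponents are optimal, and we have not implemented the algorithms. The gap between them comes entirely from frequent periodic keys. Whether the full kernel can also be computed in $n^{2-1/\omega+o(1)}$ time remains open.
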